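# Rigidity and Its Eigenvalue in Randomly Deployed Range-Limited Networks via a Single Degree Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines the exact sensing range at which a large random network becomes rigid, and how stiff the network is from that range on. The $n$ agents are placed independently, with a continuous positive density, in a bounded connected region of $\mathbb R^d$, $d\ge2$, whose boundary is smooth or has convex corners. Agents within distance $\lambda$ are linked. With probability tending to one, and for all $\lambda$ at once, infinitesimal bearing rigidity, infinitesimal distance rigidity and global rigidity hold exactly when every agent has at least $2$, $d$ and $d+1$ neighbors, respectively. In each case the whole network can then be reached from a group of adjacent leaders by vertex additions alone. For bearings and for distances, the link that completes the degree condition raises the rigidity eigenvalue from zero to $(\mu_*+o(1))\,n\lambda^{d+2}$, where $\mu_*>0$ is an eigenvalue of a continuum elastic body.

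## 1 Introduction

Formation control from bearings or distances needs a rigid sensing graph, and a limited sensing range makes rigidity depend on where the agents are. One way to monitor it is to estimate the rigidity eigenvalue across the network [2]. Saharsh and Jagtap [1] propose a cheaper certificate, in which the agents are arranged in levels rooted at the leaders and each follower keeps two references of lower level. The local certificates of [3] use the same structure. It is asserted in [1, Lemma 2] that every rigid network has such an assignment. Example 1 below shows that this fails, even for disk graphs. The question is then how much is lost by relying on these assignments, and how stiff a network is when its range barely suffices.

For random deployments, known results leave a gap. Aspnes et al. [4] obtain three-reference assignments in the unit square when $\lim n\lambda^2/\log n>8$. The stability results of [5, 6] also need a sufficiently large multiple of the connectivity range. Penrose's theorem on $k$-connectivity [7], combined with Villányi's theorem that $d(d+1)$-connected graphs are globally rigid [8], locates the rigidity threshold in a cube to first order. That route requires minimum degree $d(d+1)$ and gives neither an assignment nor an eigenvalue bound. Exact degree conditions are known for Erdős–Rényi graphs [9], where links do not depend on positions.

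Our main contribution closes this gap for independent deployments satisfying Assumption 1, with probability tending to one.

- For each fixed $k$, a leader-rooted assignment with $k$ references exists exactly when the minimum degree is at least $k$ (Theorem 1). This gives the exact ranges for bearing, distance and global rigidity (Corollary 1).
- From that range on, the rigidity eigenvalue has order $n\lambda^{d+2}$, and we identify its leading constant when $\lambda\to0$ (Theorem 2).

## 2 Problem Formulation

*Notations.* The closed ball with center $x$ and radius $s$ is $\mathbb B(x,s)$. An event holds *a.a.s.* if its probability tends to one as $n\to\infty$. Positive constants $c,C$ may change between lines and never depend on $n$ or $\lambda$. We write $a\asymp b$ for $cb\le a\le Cb$.

### 2.1 System Description

**Assumption 1.** The workspace $\Omega\subset\mathbb R^d$, $d\ge2$, is bounded, open and connected. Near each boundary point it is the image of an open convex polyhedral cone under a $C^1$ diffeomorphism. The positions $p_1,\dots,p_n$ are independent with law $\nu=f\,dx$ on $\Omega$, where $f$ is continuous and positive on $\overline\Omega$.

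This covers convex polytopes, balls, cylinders and smooth regions with smooth holes. Such an $\Omega$ is a Lipschitz domain, so it has two properties.

- **(G1)** Each point of $\Omega$ is the apex of a cone in $\Omega$ of fixed height and aperture.
- **(G2)** There is $\Lambda\ge2$ such that, for $z\in\Omega$ and small $s$, any two points of $\Omega$ with $\Lambda s\le|x-z|\le2\Lambda s$ are joined by a path in $\Omega\cap\{s<|x-z|<\Lambda^2s\}$.

For (G2), flatten the boundary by a bi-Lipschitz chart. An annulus centered in a half-space meets it in a connected set because $d\ge2$.

### 2.2 Graph-based Communication Framework

The graph $\mathcal G(\lambda)$ links $i$ and $j$ when $|p_i-p_j|\le\lambda$. Let $\lambda_k$ be the least range at which every agent has at least $k$ neighbors. Fix a base point $z_0\in\overline\Omega$. The $k$ agents nearest to $z_0$ are the *leaders*, and the others are *followers*.

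**Definition 1 (Reference assignment).** A *$k$-reference assignment* gives each agent a level such that the leaders have level $0$ and are pairwise linked, and every follower has at least $k$ neighbors of lower level.

We treat three sensing models together. Each has a projection $\Pi_g$ for a link of unit direction $g$, a matrix space $\mathcal S$, and a number $k$.

| Measurement | $\Pi_g$ | $\mathcal S$ | $k$ |
|---|---|---|---|
| relative position | $I$ | $\{0\}$ | $1$ |
| bearing | $I-gg^\top$ | multiples of $I$ | $2$ |
| distance | $gg^\top$ | skew-symmetric matrices | $d$ |

Write $\Pi_z=\Pi_{z/|z|}$ and $\Pi_{ij}=\Pi_{p_j-p_i}$. A *trivial motion* is an affine field $T$ with $\nabla T\in\mathcal S$. For $e=(e_1,\dots,e_n)\in(\mathbb R^d)^n$, put
$$E_\lambda(e)=\sum_{\{i,j\}\in\mathcal G(\lambda)}|\Pi_{ij}(e_j-e_i)|^2 .$$
This is the quadratic form of the graph Laplacian, the bearing Laplacian $\mathcal B$, or the stiffness matrix. Subtracting a trivial motion from $e$ changes none of its terms.

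**Definition 2 (Rigidity eigenvalue).** The first eigenvalue after those of the trivial motions is
$$\mu(\lambda)=\min_{e\text{ nontrivial}}\frac{E_\lambda(e)}{\min_T\sum_i|e_i-T(p_i)|^2}.$$
The network is *infinitesimally rigid* if $\mu(\lambda)>0$. In the first model, $\mu$ is the Fiedler value.

Its continuum counterpart is
$$\mu_*=\inf_{u\in H^1(\Omega)\text{ nontrivial}}\frac{Q(u)}{\min_T\int|u-T|^2\,d\nu},\qquad Q(u)=\frac12\int_\Omega f^2\int_{|z|\le1}|\Pi_z\nabla u\,z|^2\,dz\,dx .$$
We use the inequality
$$\min_T\|u-T\|_{H^1(\Omega)}\le C\,\|\operatorname{dist}(\nabla u,\mathcal S)\|_{L^2(\Omega)}. \tag{1}$$
In the first and third models, this is Poincaré's and Korn's inequality [13]. For bearings, put $h=\operatorname{div}u/d$ and $R_{ab}=\partial_bu_a-h\delta_{ab}$. Then $\sum_a\partial_aR_{ab}=(d-1)\partial_bh$. Nečas's inequality $\|h-\bar h\|_{L^2}\le C\|\nabla h\|_{H^{-1}}$ [13], with $\bar h$ the mean of $h$, gives $\|\nabla u-\bar hI\|_{L^2}\le C\|R\|_{L^2}$, and (1) follows. The inner integral in $Q$ is a quadratic form in $\nabla u$ with kernel $\mathcal S$, so (1) implies $\mu_*>0$.

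### 2.3 Problem Formulation

**Example 1.** In the unit triangular lattice, take the points on two concentric hexagons of side $2$ and $3$. Delete three alternate corners of the outer hexagon, and let $1\le\lambda<\sqrt3$. The 27 agents form three triangulated strips, joined pairwise at three non-collinear agents, so the network is infinitesimally rigid. No agent outside a strip has two neighbors in it. Hence no pair of adjacent leaders admits a 2-reference assignment.

**Problem 1.** Under Assumption 1, find the least range at which a reference assignment exists, the least range at which the network is rigid, and the size of $\mu(\lambda)$ from that range on.

## 3 Subproblem Formulation

Fix $k\ge1$. We work at a deterministic range $r$ slightly below $\lambda_k$ and reduce Problem 1 to a question about small isolated regions. Treating obstructions according to their diameter follows Penrose [7], and the use of well-populated cells follows [7, 10].

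Let
$$\psi(x)=e^{-x}\sum_{j<k}\frac{x^j}{j!},\qquad V_s(x)=\nu(\mathbb B(x,s)),\qquad I(s)=n\int\psi(nV_s)\,d\nu .$$
Choose $r$ with $I(r)=\log\log n$, and write $V=V_r$. By (G1), $V_s\asymp s^d$ for small $s$. Therefore $nr^d\asymp\log n$.

**Lemma 1.** There is $\delta_0>0$ such that the following hold a.a.s.

(a) $r<\lambda_k\le2r$.

(b) Every set $A$ of at least two agents with diameter at most $\delta_0r$ contains an agent that has at least $k$ neighbors outside $A$ in $\mathcal G(r)$.

(c) Every ball of radius $s\ge r$ contains at most $Cns^d$ agents.

(d) Put $t=\sqrt{\log n}$ and $\theta_1=\exp(-(\log n)^{2/3})$. No ball of radius $r$ contains more than $t$ agents within $\theta_1r$ of one hyperplane.

*Proof.* We first show that, for $x,y\in\Omega$ with $s=|x-y|\le2r$ and $V(x)\le V(y)$,
$$\nu(\mathbb B(y,r)\setminus\mathbb B(x,r))\ge c\,r^{d-1}s. \tag{2}$$
The left side is at least half the mass of the symmetric difference of the balls. A fixed fraction of the directions $g$ in the cone (G1) at $x$ satisfy $|\langle g,y-x\rangle|\ge cs$. If $s/r$ is small, the ray from $x$ in such a direction leaves $\mathbb B(y,r)$ at distance $r+\langle g,y-x\rangle+O(s^2/r)$. This gives (2) for small $s/r$. The remaining values follow by rescaling and compactness, since distinct spheres share no open cap.

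For disjoint sets of mass $O(\log n/n)$, the probability of prescribed bounded counts is uniformly $1+o(1)$ times its Poisson value. We also use $\psi(x)\le Ce^{-x/2}$ and
$$I(r)\cdot n\int_{\mathbb R^d}e^{-cnr^{d-1}|y|}\,dy\le C\,I(r)\,(nr^d)^{1-d}\to0. \tag{3}$$

(a) Let $Z$ count the agents of degree less than $k$ in $\mathcal G(r)$, so $\mathbb EZ\sim I(r)\to\infty$. Pairs farther apart than $2r$ contribute at most $(1+o(1))I(r)^2$ to $\mathbb EZ(Z-1)$. The other pairs contribute $o(1)$, by (2) and (3). Chebyshev's inequality gives $Z>0$ a.a.s. Also $V_{2r}\ge V+cr^d$ by (G1), so $I(2r)\le n^{-c}$ and $\lambda_k\le2r$ a.a.s.

(b) Suppose $A$ violates the claim. Take $x\in A$ minimizing $V$, take $y\in A$ farthest from $x$, and put $s=|x-y|$. The disjoint sets $\mathbb B(x,r)\setminus\mathbb B(x,s)$ and $\mathbb B(y,r)\setminus\mathbb B(x,r)$ miss $A$, so each holds fewer than $k$ agents. Since $\psi(a-h)\le e^h\psi(a)$, this has probability at most
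$$C\,\psi(nV(x))\exp(Cns^d-cnr^{d-1}s).$$
For $s\le\delta_0r$ with $\delta_0$ small, the exponent is at most $-c'nr^{d-1}s$. By (3), the expected number of such pairs tends to zero.

(c) Apply the Chernoff bound to a grid of cubes of side $r$.

(d) Every such part of a ball lies in one of polynomially many fixed sets of mass at most $C\theta_1r^d$. Each holds more than $t$ agents with probability at most $(C\theta_1\log n)^t$, which is below every power of $1/n$. ∎

An *$h$-partition* consists of the Voronoi cells in $\Omega$ of a maximal $h/2$-separated subset. Its cells have diameter at most $h$ and, by (G1), mass $\asymp h^d$.

Also by (G1), each set $\Omega\cap\mathbb B(z,s/8)$ with $z\in\Omega$ and $s$ small contains a regular simplex of side $cs$. Fix $\eta<1/100$ so small that this simplex still contains a ball of radius $c's$ after each vertex moves by at most $\eta s$. Call a cell of an $\eta s$-partition *poor* if it holds fewer than half its expected number of agents.

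**Lemma 2 (Holes).** Take $s=r$. There is a constant $L$ such that a.a.s. one can choose balls $\mathbb B(z_j,s_j)$, with $z_j\in\Omega$ and $s_j\ge2r$, having the following properties.

(a) The balls $\mathbb B(z_j,\Lambda^3s_j)$ are disjoint. The *holes* $H_j=\{|x-z_j|<\Lambda s_j\}$ have diameter at most $Lr$, and there are $o(r^{-d})$ of them.

(b) Every poor cell is at distance at least $r$ from $\Omega^\circ=\Omega\setminus\bigcup_j\mathbb B(z_j,s_j)$.

(c) The leaders are pairwise linked in $\mathcal G(r)$. Starting from them and repeatedly adding agents with $k$ added neighbors in $\mathcal G(r)$, one reaches every agent outside the holes.

*Proof.* By the Chernoff bound, $m$ given cells are all poor with probability at most $n^{-cm}$. So there are a.a.s. $o(r^{-d})$ poor cells, and none lies within $r\log n$ of $z_0$. For a large constant $m$, a.a.s. no ball of radius $r\log n$ meets $m$ of them.

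Center a ball of radius $2r$ in each poor cell. Whenever the $\Lambda^3$-fold enlargements of two balls meet, replace both by the $3\Lambda^3$-fold enlargement of the larger one. A ball built from $i$ cells has radius at most $2r(3\Lambda^3)^{i-1}$. The first ball built from at least $m$ cells would use fewer than $2m$, contradicting the choice of $m$ for large $n$. This proves (a) and (b).

The cells near $z_0$ are not poor, so the leaders lie within $2\eta r$ of $z_0$. Join a point next to $z_0$ to any agent outside the holes by a path in $\Omega$. By (G2), the path can be rerouted around each hole so that it stays in $\Omega^\circ$. Follow it in steps of length at most $r/4$. Each cell visited holds at least $c\log n>k$ agents, all linked to every agent of the next cell. This proves (c). ∎

**Subproblem 1.** Given that the agents outside the holes are placed, add the agents of each hole with $k$ references in $\mathcal G(\lambda_k)$, and bound the amplification of errors along the way.

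## 4 Reference Assignment and Rigidity Eigenvalue

### 4.1 The Moat of an Unreachable Set

For a finite set $A\subset\Omega$, define its *moat*
$$M_\varepsilon(A)=\{y\in\Omega:\operatorname{dist}(y,A)<(1-\varepsilon)r,\ \operatorname{dist}(y,\operatorname{conv}A)>\varepsilon r\}.$$
A set that cannot be reached will have a nearly empty moat. The next lemma shows that such a moat is less likely than an empty ball, including at edges and corners of $\Omega$.

**Lemma 3.** For $0<\delta<L$ there is $\gamma>0$ with the following property. If $r,\varepsilon\le\gamma$ and $\delta r\le\operatorname{diam}A\le Lr$, then some $x\in\Omega$ within $r/\gamma$ of $A$ satisfies
$$\nu(M_\varepsilon(A))\ge V(x)+\gamma r^d .$$

*Proof.* Suppose this fails along a sequence $\gamma\to0$. Magnify by $1/r$ about a point of $A$ and pass to a subsequence, along which $f$ converges to a positive constant.

In a chart from Assumption 1, $\Omega$ is given by finitely many homogeneous linear inequalities. Discard those whose magnified offsets tend to infinity. The remaining offsets form a vector in the range of a fixed linear map, and so does their limit. Hence the magnified workspaces converge locally to $K=b+\mathcal C$, where $\mathcal C$ is an open convex cone, possibly $\mathbb R^d$. The magnified sets converge to a compact set $A_\infty\subset\overline K$ with at least two points.

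Let $B$ be the open unit ball and put
$$M=\{y\in K:\operatorname{dist}(y,A_\infty)<1\}\setminus\operatorname{conv}A_\infty .$$
Choose points $x\in\Omega$ whose magnified positions tend to $b$. By Fatou's lemma, we obtain a contradiction once we show
$$\operatorname{vol}M>\operatorname{vol}(B\cap\mathcal C). \tag{4}$$

Let $\pi$ be the nearest-point projection onto $\operatorname{conv}A_\infty$, and put $F(y)=y-\pi(y)$. The map $F$ is 1-Lipschitz and is the gradient of a convex function. Thus $DF$ is almost everywhere symmetric with spectrum in $[0,1]$. For $0\ne z\in B\cap\mathcal C$, choose $a\in A_\infty$ maximizing $\langle a,z\rangle$. Then $a+z\in M$ and $F(a+z)=z$. Therefore
$$\operatorname{vol}(B\cap\mathcal C)\le\int_M\det DF\le\operatorname{vol}M .$$

If (4) fails, then $DF=I$ almost everywhere on the open set $M$, so $\pi$ is locally constant there. Fix one pair $z,a$ as above. The set $U=(K\cap(a+B))\setminus\{a\}$ is connected because $d\ge2$. Its subset $\{\pi=a\}$ is nonempty and relatively closed. This subset lies in $M$, so it is also open. Hence $\pi=a$ on $\overline U$. But $\overline U$ contains an initial part of the segment from $a$ to another point of $A_\infty$, and $\pi$ is the identity on that segment. This proves (4). ∎

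### 4.2 Leader-Rooted Reference Assignment

We need one linear estimate. Suppose that $J$ is a set of agents within distance $s$ of $p_i$, and that every hyperplane through $p_i$ is at distance at least $\theta s$ from one of them. Then, in all three models,
$$|w|\le\theta^{-1}\max_{j\in J}|\Pi_{ij}w|\qquad(w\in\mathbb R^d). \tag{5}$$
For distances, use the hyperplane normal to $w$. For bearings, use a hyperplane containing the direction $w$.

**Lemma 4.** A.a.s. the agents in the holes can be added successively to those outside, each with at least $k$ earlier neighbors in $\mathcal G(\lambda_k)$. If $k$ belongs to one of the three sensing models, then also, for every hole $H$ and every $e$,
$$\max_{p_i\in H}|e_i|\le n^{1/(2d)}\Big(\max_{\substack{p_i\notin H\\ \operatorname{dist}(p_i,H)\le2r}}|e_i|+\max_{\substack{\{i,j\}\in\mathcal G(\lambda_k)\\ p_i\in H}}|\Pi_{ij}(e_j-e_i)|\Big). \tag{6}$$

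*Proof.* Fix a small $\delta\le\delta_0$, specified at the end. Take $\gamma$ from Lemma 3 and put $\varepsilon=\min(\gamma,\delta)$. In this proof, cells are those of an $\varepsilon r$-partition.

*Step 1: rounds with many references.* In each round, add every agent $i$ for which some cell inside $\mathbb B(p_i,r)$ holds more than $t$ agents, all of them already added. After the first round, a hole gains agents only if a cell within $r$ of it was completed in the previous round. There are boundedly many such cells, so the process stops after a bounded number of rounds. By Lemma 1(d), each addition satisfies (5) with $\theta=\theta_1$.

Group the remaining agents into *clusters*, the connected components under distance at most $2r$. Each cluster $A$ lies in one hole. A cell that meets $M_\varepsilon(A)$ lies in $\mathbb B(a,r)$ for some $a\in A$ and misses $A$. All its agents have therefore been added. Since $a$ was not added, this cell holds at most $t$ agents. Let $S(A)$ be the union of these cells.

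*Step 2: clusters are small and rare.* For real $\xi$, call a union $S$ of cells *$\xi$-thin* if

- its diameter is at most $(L+2)r$,
- $\nu(S)\ge V(x)+\xi r^d$ for some $x\in\Omega$ within $(L+1+1/\gamma)r$ of $S$, and
- each of its cells holds at most $t$ agents.

For a set with the first two properties, the third allows only $O(\sqrt{\log n})$ agents in $S$. It therefore has probability at most $n^{o(1)}e^{-n\nu(S)}$. The function $nV$ varies by $O(1)$ on $\mathbb B(x,r/\log n)$, so
$$e^{-nV(x)}\le C\Big(\frac{\log n}{r}\Big)^d\int_{\mathbb B(x,r/\log n)}e^{-nV}\,d\nu .$$
Each point of $\Omega$ lies in the ball on the right for boundedly many $S$. Since $n\int e^{-nV}d\nu\le I(r)=n^{o(1)}$, we obtain
$$\mathbb E\,\#\{\xi\text{-thin sets}\}\le n^{o(1)}e^{-\xi nr^d}. \tag{7}$$

Thus a.a.s. no set is $\gamma$-thin, and Lemma 3 shows that every cluster has diameter less than $\delta r$. For such a cluster and $a\in A$, the moat contains $\Omega\cap\{2\delta r<|y-a|<(1-\delta)r\}$. Hence $S(A)$ is $(-C\delta)$-thin. By (7), there are a.a.s. at most $n^\beta$ such thin sets, where $\beta=C'\delta$ and $C'$ is independent of $\delta$.

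*Step 3: general position near clusters.* Condition on which cell contains each agent. This determines the thin sets and leaves the positions independent, with densities at most $Cr^{-d}$. By Lemma 1(c), we may assume that the cells within $4r$ of each thin set hold $O(\log n)$ agents.

Put $\theta_2=n^{-2\beta}$. A given agent lies within $\theta_2r$ of the affine hull of at most $d$ given others with probability at most $C\theta_2$. Since $n^\beta(\log n)^{d+1}\theta_2\to0$, a.a.s. this never happens among the agents within $2r$ of a cluster.

For any such agent $i$ and any set $J$ of $k$ such agents within $2r$ of $p_i$, it follows that
$$|w|\le C\theta_2^{-1}\max_{j\in J}|\Pi_{ij}w|. \tag{8}$$
Indeed, for bearings the two links make an angle with sine at least $\theta_2/2$. For distances, the basis dual to the $d$ link vectors has norms at most $1/(\theta_2r)$. The first model is immediate.

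*Step 4: adding a cluster.* While at least two of its agents remain, Lemma 1(b) provides one with $k$ neighbors outside the remaining set. These neighbors are already added, since other clusters are farther than $2r$. Add that agent. A cluster is a clique, so after $k$ such steps all its remaining agents can be added in one round.

If instead a single agent remains, it has $k$ neighbors in $\mathcal G(\lambda_k)$ by definition of $\lambda_k$. They are already added because $\lambda_k\le2r$. Each cluster thus takes at most $k+1$ rounds.

Finally, apply (5) or (8) to $w=e_i$ in each round, using $|\Pi_{ij}e_i|\le|e_j|+|\Pi_{ij}(e_j-e_i)|$. The total factor is at most
$$\theta_1^{-C}(C/\theta_2)^{k+1}=n^{2\beta(k+1)+o(1)}.$$
Choosing $\delta$ with $2\beta(k+1)<1/(2d)$ proves (6). ∎

**Theorem 1.** Under Assumption 1 and for every fixed $k\ge1$, a.a.s. the following holds for all $\lambda>0$: the graph $\mathcal G(\lambda)$ has a $k$-reference assignment if and only if $\lambda\ge\lambda_k$.

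*Proof.* In an assignment, every follower has $k$ neighbors, and a follower of lowest level is linked to all leaders. So the minimum degree is at least $k$. Conversely, Lemmas 1(a), 2(c) and 4 reach every agent from the leaders in $\mathcal G(\lambda_k)$. Use the order in which followers are first reached as their level. The assignment persists at larger ranges. ∎

**Corollary 1.** Under Assumption 1, a.a.s. the following hold for all $\lambda>0$.

(a) The network is infinitesimally bearing rigid if and only if $\lambda\ge\lambda_2$. The same condition is equivalent to $\det\mathcal B_{ff}\ne0$, where $\mathcal B_{ff}$ is the follower block of $\mathcal B$ for the two leaders.

(b) It is infinitesimally distance rigid if and only if $\lambda\ge\lambda_d$.

(c) Its link lengths determine it up to congruence in $\mathbb R^d$ (global rigidity) if and only if $\lambda\ge\lambda_{d+1}$. They then do so in every higher dimension as well (universal rigidity).

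*Proof.* The positions are almost surely in general position. In (a) and (b), suppose $E_\lambda(e)=0$. The leaders form a simplex, so $e$ agrees on them with a trivial motion. After subtracting it, the $k$ references force $e_i=0$ level by level. In (c), a point of $\mathbb R^d$ is determined in any ambient dimension by its distances to $d+1$ affinely independent points of $\mathbb R^d$; compare [14].

Conversely, an agent with at most one neighbor can slide along its link. One with fewer than $d$ neighbors can move orthogonally to its links. One with at most $d$ neighbors can be reflected in a hyperplane through them. For $\mathcal B_{ff}$, note that the leaders have degree at least $c\log n$ in $\mathcal G(r)$ and $r<\lambda_2$. So for every $\lambda<\lambda_2$, some follower has degree less than two. ∎

### 4.3 Determination of the Rigidity Eigenvalue

Fix a sensing model and its number $k$. By the Chernoff bound, there are constants $C_1\ge2$ and $\lambda_0>0$ such that a.a.s. no cell is poor at any scale $s=2^jr\in[C_1r/2,\lambda_0]$. Let $X$ be the set of agents in the holes if $\lambda\le C_1r$, and let $X=\emptyset$ otherwise. By Lemma 2(a), the $3\lambda$-neighborhood of $X$ has volume $o(1)$.

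**Lemma 5 (Interpolation).** A.a.s. the following holds for all $\lambda\in[\lambda_k,\lambda_0]$ and all $e$. Put $W=E_\lambda(e)/(n^2\lambda^{d+2})$. After subtracting a trivial motion from $e$, there is a smooth field $u$ on $\Omega$ with
$$\int_\Omega\ \sup_{\Omega\cap\mathbb B(x,3\lambda)}\big(|u|^2+|\nabla u|^2\big)\,dx\le CW, \tag{9}$$
$$\frac1n\sum_{i\notin X}|e_i-u(p_i)|^2\le C\lambda^2W,\qquad\frac1n\sum_{i\in X}|e_i-u(p_i)|^2\le n^{-c}W. \tag{10}$$

*Proof.* Take $s=r$ if $\lambda\le C_1r$. Otherwise take $s=2^jr\in[\lambda/2,\lambda]$, with no holes and $\Omega^\circ=\Omega$. Put $N=ns^d$. Let $E(z)$ be the part of $E_\lambda(e)$ carried by links within $Cs$ of $z$, where $C$ is enlarged finitely often below.

*Local fits.* For $z\in\Omega^\circ$, the agents in cells meeting $\mathbb B(z,s/4)$ form a clique, which we call the *patch* of $z$. Choose one agent uniformly from each of the $d+1$ cells that contain the vertices of the simplex in $\mathbb B(z,s/8)$. Each of these cells holds at least $cN$ agents.

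The chosen simplex is infinitesimally rigid and uniformly well shaped. By compactness, some trivial motion fits $e$ on it with squared error at most $C$ times the energy of its links. Inequality (5), with a constant $\theta$, extends the fit to the other $O(N)$ agents of the patch. A given agent is chosen with probability $O(1/N)$, and a given pair with probability $O(1/N^2)$. Averaging over the choices yields a trivial motion $T_z$ with
$$\sum_{i\in\text{patch of }z}|e_i-T_z(p_i)|^2\le CE(z)/N. \tag{11}$$

If $z,z'\in\Omega^\circ$ and $|z-z'|\le s/8$, both patches contain the $d+1$ cells used for $z$. By (11), each of these cells has an agent at which $|T_z-T_{z'}|^2\le CE(z)/N^2$. Since $T_z-T_{z'}$ is affine,
$$|T_z-T_{z'}|+s|\nabla(T_z-T_{z'})|\le C\sqrt{E(z)}/N\quad\text{on }\mathbb B(z,Cs). \tag{12}$$

*Filling the holes.* Outside the holes, put $\hat T_z=T_z$. For all $z$ in a hole $H$, put $\hat T_z=T_y$, where $y$ is one fixed point of $\Omega\cap\partial H$. By (G2), each point of $\Omega\setminus H$ within $2r$ of $H$ is joined to $y$ by a chain of boundedly many points of $\Omega^\circ$ with steps at most $s/8$. So (12) holds between such a point and $y$. In particular, it holds for $\hat T_z-\hat T_{z'}$ whenever $z,z'\in\Omega$ and $|z-z'|\le s/8$.

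Take a maximal $s/64$-separated set $\{y_\alpha\}\subset\Omega$. Take a smooth partition of unity $\phi_\alpha$ on $\Omega$, supported in $\mathbb B(y_\alpha,s/32)$, with $|\nabla\phi_\alpha|\le C/s$. Put $u=\sum_\alpha\phi_\alpha\hat T_{y_\alpha}$. For every $z\in\Omega$,
$$|u-\hat T_z|+s|\nabla(u-\hat T_z)|\le C\sqrt{E(z)}/N\quad\text{on }\Omega\cap\mathbb B(z,s/16). \tag{13}$$

*The estimates.* Summing (13) over the points $y_\alpha$ gives
$$\int_\Omega\operatorname{dist}(\nabla u,\mathcal S)^2\le Cs^{d-2}E_\lambda(e)/N^2\le CW.$$
By (1), after subtracting one trivial motion from $e$, $u$ and all fits, we have $\|u\|_{H^1}^2\le CW$. By (G1), the supremum of an affine field on $\mathbb B(z,s)$ is at most $C$ times its root mean square on $\Omega\cap\mathbb B(z,s/16)$. Together with (13), this proves (9).

Summing (11) and (13) over a net of the region outside the holes gives $\sum_{i\notin X}|e_i-u(p_i)|^2\le CE_\lambda(e)/N$. This is the first part of (10).

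In a hole, apply (6) to $e-T_y$. By (11) and (12), the bracket in (6) is at most $C\sqrt{E(y)}$. A hole contains $O(\log n)$ agents, so (13) gives
$$\sum_{i\in X}|e_i-u(p_i)|^2\le n^{1/d+o(1)}E_\lambda(e).$$
When $X\ne\emptyset$ we have $n\lambda^{d+2}=n^{-2/d+o(1)}$, and the second part of (10) follows. ∎

**Theorem 2.** Let Assumption 1 hold, and consider any of the three sensing models.

(a) There are constants $c,C>0$ such that a.a.s. $\mu(\lambda)=0$ for all $\lambda<\lambda_k$, and
$$c\,n\lambda^{d+2}\le\mu(\lambda)\le C\,n\lambda^{d+2}\qquad\text{for all }\lambda_k\le\lambda\le\operatorname{diam}\Omega .$$

(b) For every deterministic sequence $\bar\lambda_n\to0$,
$$\sup_{\lambda_k\le\lambda\le\max(\lambda_k,\bar\lambda_n)}\left|\frac{\mu(\lambda)}{n\lambda^{d+2}}-\mu_*\right|\to0\quad\text{in probability}.$$

*Proof.* (a) Below $\lambda_k$, an agent of low degree can move alone at no cost. For $\lambda_k\le\lambda\le\lambda_0$, Lemma 1(c) and (9) give $\frac1n\sum_i|u(p_i)|^2\le CW$. With (10), this yields $\frac1n\sum_i|e_i|^2\le CW$, which is the lower bound. It extends to larger $\lambda$ because $\mu$ is nondecreasing.

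For the upper bound, test with a fixed nontrivial linear field. There are at most $Cn^2\lambda^d$ links, each of energy at most $C\lambda^2$. The denominator in Definition 2 is a.a.s. at least $cn$, by the law of large numbers.

(b) We use the variational scheme of compactness and lower semicontinuity familiar from [11].

*Equidistribution.* Call a dyadic cube in $\Omega$ *$\varepsilon$-atypical* if its number of agents differs from the mean by more than a fraction $\varepsilon$. For side at least $\varepsilon r$, this has probability at most $2n^{-c(\varepsilon)}$. There are $O(\log n)$ such sides, so these cubes a.a.s. have total volume $o(1)$.

By a diagonal argument, there are events of probability tending to one on which this holds for each fixed $\varepsilon=1/m$, together with all previous conclusions. It suffices to prove convergence along any sequence of deployments in these events and any ranges $\lambda\ge\lambda_k$ tending to zero.

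Along such a sequence, sums over agents and links are Riemann sums on dyadic cubes of side between $\varepsilon\lambda$ and $2\varepsilon\lambda$. By Lemma 1(c), only $o(n)$ agents lie within $2\lambda$ of an atypical cube of that side, of $\partial\Omega$, or of $X$. Letting $n\to\infty$ and then $\varepsilon\to0$, we see that the empirical measure converges weakly to $\nu$, and that
$$E_\lambda(\varphi)/(n^2\lambda^{d+2})\to Q(\varphi)\qquad\text{for all }\varphi\in C^\infty(\overline\Omega).$$
Smooth fields are dense in $H^1(\Omega)$, so $\limsup\mu(\lambda)/(n\lambda^{d+2})\le\mu_*$.

*Compactness.* Take a minimizer $e$ in Definition 2 with $\min_T\frac1n\sum_i|e_i-T(p_i)|^2=1$. Then $W=\mu(\lambda)/(n\lambda^{d+2})$ is bounded. Let $u_n$ be given by Lemma 5. Pass to a subsequence along which $W$ tends to its lower limit and $u_n\to u$ weakly in $H^1$ and strongly in $L^2$.

For smooth $\varphi$, compare the value of $u_n-\varphi$ at $p_i$ with its mean over a cone of height $\lambda$ at $p_i$. By (9) and Lemma 1(c),
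$$\frac1n\sum_i|(u_n-\varphi)(p_i)|^2\le C\|u_n-\varphi\|_{L^2}^2+o(1).$$
Approximating $u$ by $\varphi$ and using (10), we get $\frac1n\sum_i|e_i-T(p_i)|^2\to\int|u-T|^2d\nu$ for each trivial motion $T$. Hence $\min_T\int|u-T|^2d\nu\ge1$, and so $Q(u)\ge\mu_*$.

*Lower semicontinuity.* It remains to show $\lim W\ge Q(u)$. Let $\Phi$ be a smooth matrix field with compact support in $\Omega$. Let $0\le\chi\le1$ be a smooth radial function with compact support in $\{0<|z|<1\}$. Put
$$\sigma(x,y)=\chi(z)\,\Pi_z\,\Phi\Big(\frac{x+y}2\Big)z,\qquad z=\frac{y-x}\lambda,$$
and $\sigma_{ij}=\sigma(p_i,p_j)=-\sigma_{ji}$. Since $\sigma_{ij}$ lies in the range of $\Pi_{ij}$, completing the square gives
$$W\ge\frac1{2n^2\lambda^d}\sum_{i,j\notin X}\Big(2\Big\langle\sigma_{ij},\frac{e_j-e_i}\lambda\Big\rangle-|\sigma_{ij}|^2\Big). \tag{14}$$

Write $e_i=u_n(p_i)+w_i$. By antisymmetry, the contribution of $w$ to (14) is
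$$-\frac2{n\lambda}\sum_{i\notin X}\langle w_i,D_i\rangle,\qquad D_i=\frac1{n\lambda^d}\sum_{j\notin X}\sigma_{ij}.$$
The vectors $D_i$ are bounded. For all but $o(n)$ agents, $D_i$ is within $O(\varepsilon)+o(1)$ of the integral of an odd function of $z$, which vanishes. Thus $\frac1n\sum_i|D_i|^2\to0$. By the first part of (10) and the Cauchy–Schwarz inequality, the contribution of $w$ tends to zero.

Let $G_n(x)=\sup_{\Omega\cap\mathbb B(x,3\lambda)}|\nabla u_n|$, which is bounded in $L^2$ by (9). Consider $\langle\sigma(x,y),u_n(y)-u_n(x)\rangle/\lambda$ on a pair of the dyadic cubes. Its size is at most $C\inf G_n$ and its oscillation is at most $C\varepsilon\inf G_n$, with the infimum taken over the first cube. Replacing its normalized sum by the integral against $\nu\otimes\nu$ therefore costs $O(\varepsilon)$ on typical pairs away from $X$. The other pairs cost at most a constant times the integral of $G_n$ over a set of volume $o(1)$, which tends to zero.

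Finally,
$$\frac{u_n(x+\lambda z)-u_n(x)}\lambda=\int_0^1\nabla u_n(x+a\lambda z)\,z\,da,$$
and $\nabla u_n\to\nabla u$ weakly. Passing to the limit in (14) gives
$$\lim W\ge\frac12\int_\Omega f^2\int\Big(2\chi\langle\Pi_z\Phi z,\nabla u\,z\rangle-\chi^2|\Pi_z\Phi z|^2\Big)\,dz\,dx .$$
Let $\Phi\to\nabla u$ in $L^2$ and $\chi\to1$ on the punctured unit ball. The right side tends to $Q(u)$. ∎

## 5 Results & Discussions

*Case (i): Uniform deployment in the unit square.* For $k\ge2$, the degree threshold is known [7, 15]:
$$\pi n\lambda_k^2=\log n+(2k-3)\log\log n+O_{\mathbb P}(1).$$
By Corollary 1, bearing rigidity, distance rigidity and the two-reference structure of [1] all arrive with the same link, at $\pi n\lambda^2=\log n+\log\log n+O_{\mathbb P}(1)$. Global rigidity and sequential trilateration arrive together at $\log n+3\log\log n+O_{\mathbb P}(1)$. The sufficient condition of [4] asks for about $8\pi\approx25$ times as many neighbors.

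*Case (ii): The limiting body.* Let $\omega_d$ be the volume of the unit ball and put $q(R)=(\operatorname{tr}R)^2+\frac12|R+R^\top|^2$, in the Frobenius norm. Integrating over $z$ gives
$$Q_{\rm dist}(u)=\frac{\omega_d}{2(d+2)^2}\int_\Omega f^2q(\nabla u),\qquad Q_{\rm bear}(u)=\frac{\omega_d}{2(d+2)^2}\int_\Omega f^2\big((d+2)|\nabla u|^2-q(\nabla u)\big).$$
For distances, $\mu_*$ is thus the first nonzero eigenvalue of a free elastic body with equal Lamé coefficients. Applying Theorem 2(a) to all three models shows that, a.a.s., each rigidity eigenvalue is either zero or comparable to the Fiedler value.

*Comparison with existing works.* Theorem 1 lowers the degree $d(d+1)$ required by [7, 8] to the necessary value and supplies the assignment. Spectral convergence for graph Laplacians on random points is usually proved when $n\lambda^d/\log n\to\infty$ [11]. Armstrong and Venkatraman [12] reach sparser graphs by working on the percolation cluster. Theorem 2 concerns the entire network, includes rigidity matrices, and holds from the first range at which the eigenvalue is positive. A similar jump is known for the spectral gap of Erdős–Rényi graphs [16].

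## 6 Conclusion

For large independent deployments satisfying Assumption 1, counting each agent's neighbors a.a.s. decides whether the network is rigid. When the count succeeds, a leader-rooted assignment exists and the rigidity eigenvalue already has its full order, with the continuum constant for vanishing ranges. The results are asymptotic and describe the network at deployment. They do not cover positions that a feedback law has made dependent, and Example 1 shows that some hypothesis on the positions is necessary.
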